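# How Long Must a Ranking Be? Sharp Rates for Distribution-Free Latent Reward Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal pessimism for Direct Preference Optimization (DPO) uses uncertainty sets that cover latent Plackett–Luce (PL) rewards however those rewards depend on the prompt. We determine how fast such sets can shrink as the number $K$ of ranked responses grows. For rewards that are spread out and known to be bounded by $B$, the optimal squared radius is of order $\min\{1,Be^B/\log K\}$ with polynomially many labeled prompts. For fixed $B$, no amount of labeled data improves this rate. Given an accurate pilot, LatentCP attains it with a new nonconformity score, whereas its sets never shrink with the usual likelihood score. For general rewards, the radius also depends on the least common denominator of the exponentiated rewards. In particular, with two quality levels it can vanish if and only if the preference odds between the levels are irrational. The upper bound comes from counting complex zeros of Laplace transforms, and the lower bound from bounded random rewards that reproduce a given ranking law.

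## 1 Introduction

LatentCP-DPO (Xu et al., 2026) trains a policy against the worst reward vector in a conformal uncertainty set. The set comes from LatentCP (Zheng et al., 2026), which retains the reward vectors that give enough probability to a conformal set of rankings. Xu et al. assume bounded rewards in their suboptimality analysis and show that, for pairwise feedback, the sets can cause a persistent bias.

For pairwise feedback, wide sets are unavoidable (Barber, 2020). A ranking of $K$ responses, however, has $K!$ possible values and only $K-1$ parameters. One might expect long rankings to expose wrong rewards quickly. This leads to two questions: *How fast can a distribution-free latent reward set shrink with $K$*, and *for which rewards can it shrink at all*?

Our contributions are as follows.

- **A score whose latent sets shrink.** The likelihood score gives sets of constant radius for every $K$. We replace it with a rank-profile score and bound the resulting radius for every reward vector (Theorem 1).

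- **A lower bound for all valid procedures.** For fixed $B$, Theorem 2 matches the upper bound for every reward vector, up to constants and the exponent of a polynomially small tolerance.

- **A sharp rate and a phase transition.** For spread-out rewards and polynomial sample sizes, the optimal squared radius has order $\min\{1,Be^B/\log K\}$. The required ranking length is therefore doubly exponential in the reward bound. For fixed $B$, the best certificate of policy suboptimality has order $1/\log K$.

- **An arithmetic dichotomy.** For two quality levels with odds $p/k$ in lowest terms, the optimal squared radius stays of order $1/k$ as $K\to\infty$. For irrational odds it tends to zero, and we characterize the odds for which its order is $1/\log K$.

## 2 Related Work

**Conformal Inference for Latent Rewards.** Zheng et al. (2026) characterize optimal scores for LatentCP by a Neyman–Pearson argument and observe that the highest-density score need not be optimal. Xu et al. (2026) prove a suboptimality bound for fixed $K$, and lower bounds for their own estimator at $K=2$. We use the same conformal inversion. To our knowledge, no rate in $K$ was previously known for the size of these sets.

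**Limits of Distribution-Free Inference.** Vovk et al. (2005), Barber (2020), and Lee and Barber (2021) show that distribution-free intervals for a regression function cannot shrink when contexts are nonatomic and labels are noisy. Our Lemma 4 is Barber's reduction to mixtures, adapted to rankings. The new task is to determine how dispersed a mixture of *bounded* PL laws can be while imitating one PL law.

**Mixtures and Frailty.** Zhao et al. (2016) study identifiability of PL mixtures with a bounded number of components. Elbers and Ridder (1982) identify proportional hazards models whose frailty is independent of the covariates. Neither restriction is available here. Lemma 5 is a standard frailty computation (compare Gjessing et al., 2003). The differential equation in Lemma 7 reflects the known link between PL laws and the Wright–Fisher diffusion (see Diaconis and Ethier, 2022).

**Zeros and Arithmetic Structure.** It is classical that zeros of a transform obstruct fractional convolution powers (Lukacs, 1970). Our upper bound needs a stable form of this principle. Lemma 2 adapts the reflection argument of Michelen and Sahasrabudhe (2019) and Dinh et al. (2021), and combines it with the coefficient estimate of Rogosinski (1932). Our denominator is modeled on that of Rudelson and Vershynin (2008). The rank profile is a finite version of the permuton limit of the Luce model (Borga et al., 2025).

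## 3 Preliminaries

**Ranking Feedback.** For $u\in\mathbb R^K$, the PL law is
$$P_u(y)=\prod_{k=1}^K\frac{e^{u_{y_k}}}{\sum_{l\ge k}e^{u_{y_l}}}.$$
Equivalently, $y$ lists the candidates in increasing order of $T_i=E_ie^{-u_i}$, where the $E_i$ are independent standard exponentials. Let
$$\Theta_B=\{u\in\mathbb R^K:\mathbf 1^\top u=0,\ \|u\|_\infty\le B\}.$$

**Valid Procedures.** An *instance* consists of a law $\rho$ on a standard Borel space of contexts and a Borel reward map $D\mapsto u^\star(D)\in\Theta_B$. A labeled unit is a pair $(D,y)$ with $D\sim\rho$ and $y\sim P_{u^\star(D)}$.

A procedure receives $n\ge1$ independent labeled units and an independent test context $D$. It returns a possibly randomized set $\widehat U(D)\subseteq\Theta_B$ whose membership indicator is jointly Borel. Fix $\alpha\in(0,1/2)$. The procedure is *valid* if
$$\mathbb P\{u^\star(D)\in\widehat U(D)\}\ge1-\alpha\qquad\text{for every instance.}$$

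**Radius.** We compare rewards through their pairwise preference probabilities. With $\sigma$ the logistic function, set
$$d(u,v)^2=\frac1{K^2}\sum_{i,k}\big[\sigma(u_i-u_k)-\sigma(v_i-v_k)\big]^2,\qquad \operatorname{rad}=\sup_{u\in\widehat U(D)}d(u,u^\star(D)).$$
The distance $d$ is at most one, satisfies the triangle inequality, and ignores common shifts. Since $\sigma$ is bounded and Lipschitz,
$$d(u,v)^2\le\frac4K\sum_i\min\{1,(u_i-v_i)^2\}.\tag{1}$$
For fixed $B$, it is equivalent on $\Theta_B$ to the root-mean-square reward error:
$$2\sigma'(2B)^2\,\frac{\|u-v\|_2^2}{K}\le d(u,v)^2\le\frac{\|u-v\|_2^2}{8K}.\tag{2}$$

Coverage is required at every instance. We evaluate the radius at instances of the following kind.

**Assumption 1 (Nonatomic contexts and interior rewards).** The law $\rho$ has no atoms, and $u^\star(D)\in\Theta_A$ for all $D$, where $A>0$ is fixed and $B\ge A+2$.

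We write $a=e^A$ and $b=e^B$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $A$. In particular, $B$ may grow with $K$.

## 4 LatentCP with a Rank-Profile Score

We condition on a pilot estimate $x=x(D)\in\Theta_A$, fitted independently of the $n$ labeled units.

### 4.1 The Likelihood Score

Xu et al. use the score $-\log P_x(y)$. This score cannot reject rewards that exaggerate the pilot's preferences.

**Proposition 1.** *Under Assumption 1, consider the LatentCP set built from the likelihood score and intersected with $\Theta_B$. For every pilot, every $K\ge2$, and every auxiliary level $\gamma\in(0,\alpha)$, it satisfies $\operatorname{rad}\ge c$ with probability at least $1-\alpha$.*

The proof is in Appendix A.

### 4.2 The Rank-Profile Score

We instead check how candidates with similar pilot rewards are distributed along the ranking. Let $\mathcal I_x$ consist of the sets $\{i:x_i\in J\}$, where $J$ is an interval. For $I\subseteq[K]$ and $t\ge0$, put
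$$F_u(I,t)=\frac1K\sum_{i\in I}\exp(-te^{u_i}).$$
For $p\in(0,1]$, let $t_u(p)$ solve $F_u([K],t)=p$. The predicted and observed profiles are
$$G_u(I,p)=F_u(I,t_u(p)),\qquad G_y(I,p)=\frac1K\big|I\cap\{\text{last }\lceil pK\rceil\text{ candidates of }y\}\big|.$$
Write $\|G\|_x=\sup_{I\in\mathcal I_x,\,0<p\le1}|G(I,p)|$. Our score is
$$\widehat s(D,y)=\|G_y-G_x\|_x .$$

### 4.3 Calibration and Inversion

Let $n\ge2/\alpha$, and let $\widehat s_{\rm cal}$ be the $\lfloor(n+1)\alpha/2\rfloor$-th largest score among the labeled units. Define
$$\widehat C(D)=\{y:\widehat s(D,y)\le\widehat s_{\rm cal}\},\qquad \widehat U(D)=\{x\}\cup\{u\in\Theta_B:P_u(\widehat C(D))\ge\tfrac12\}.\tag{3}$$
This is LatentCP with $\gamma=\alpha/2$, with the pilot added to keep the set nonempty. Conformal coverage gives $\mathbb E[1-P_{u^\star(D)}(\widehat C(D))]\le\alpha/2$. By Markov's inequality, (3) is valid for every pilot.

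## 5 Theoretical Results

For $\theta\in\Theta_A$ and $\eta\in(0,1)$, define the *approximate common denominator*
$$q_\eta(\theta)=\inf\Big\{q>0:\ \frac1K\sum_i\Big|e^{\theta_i}-\frac{m_i}{q}\Big|<\eta\ \text{ for some positive integers }m_1,\dots,m_K\Big\}.$$
It is finite, nonincreasing in $\eta$, and at least $1/(a+1)$.

**Assumption 2 (Pilot accuracy).** For some fixed $\kappa\in(0,1/3]$, we have $\mathbb E\|x(D)-u^\star(D)\|_1/K\le K^{-2\kappa}$.

**Theorem 1 (Radius upper bound).** *Under Assumptions 1 and 2, with probability at least $1-CK^{-\kappa}$, the set (3) satisfies*
$$\operatorname{rad}^2\le C\min\left\{1,\ \frac{Be^B}{\log K}+\frac{Be^B}{q_{K^{-c}}(u^\star(D))}\right\}.$$
*Here $c$ and $C$ depend only on $A$, $\alpha$, and $\kappa$.*

Appendix B gives the proof. The idea is to group candidates by pilot weight $e^{x_i}$ and take the Laplace transform of the weights $e^{u_i}$ in each group. Matching profiles force these transforms to be nearly powers of one another. Their numbers of zeros are then nearly proportional to the pilot weights. These numbers are integers, so either the weights have a small common denominator or the transforms have no zeros in a large disc. The latter forces small variance within each group.

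**Theorem 2 (Lower bound for every valid procedure).** *Under Assumption 1, with probability at least $1-\alpha-CK^{-1/2}$, every valid procedure satisfies*
$$\operatorname{rad}^2\ge c\min\left\{1,\ \frac{Be^B}{\log(nK)}+\frac{e^B}{\log K}+\frac{e^B}{q_{K^{-3}}(u^\star(D))}\right\}.$$

Appendix C gives the proof. The bound holds at each instance, even for a procedure whose pilot happens to equal $u^\star$. Its last two terms do not depend on $n$.

## 6 Instantiations

Consider a sequence of instances satisfying Assumption 1, with $K\to\infty$ and $n\ge2/\alpha$. The *optimal radius* $r_K$ is the infimum of all $r$ for which some valid procedure has $\mathbb P\{\operatorname{rad}\le r\}\ge1/2$ at the given instance. The upper bounds below are attained by (3) under Assumption 2. Proofs are in Appendix D.

### 6.1 Spread-Out Rewards

Call the rewards *spread out* if, with probability tending to one, no interval of length $(\log K)^{-3}$ contains more than $K/(\log K)^2$ coordinates of $u^\star(D)$. Centered independent draws from a bounded density on $[-A/2,A/2]$ have this property, by the Dvoretzky–Kiefer–Wolfowitz inequality.

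**Corollary 1 (Sharp rate).** *For spread-out rewards and $n\le K^{O(1)}$, uniformly in $B\ge A+2$,*
$$r_K^2\asymp\min\left\{1,\frac{Be^B}{\log K}\right\}.$$
*Hence $r_K\to0$ if and only if $B-\log\log K+\log\log\log K\to-\infty$. For fixed $B$, we have $r_K^2\asymp1/\log K$ with no upper restriction on $n$.*

### 6.2 Two Quality Levels

Let $K$ be even. Give half of the candidates reward $\frac12\log\lambda$ and the other half $-\frac12\log\lambda$, where $\lambda\in[1,e^{2A}]$ is fixed. A better response then beats a worse one with odds $\lambda$.

**Corollary 2 (Arithmetic dichotomy).** *Fix $B$.*

1. *If $\lambda=p/k$ in lowest terms, then $r_K^2\asymp1/k$ for all large $K$, with constants independent of $\lambda$.*
2. *If $\lambda$ is irrational, then $r_K\to0$.*
3. *We have $r_K^2\asymp1/\log K$ if and only if there is $L<\infty$ such that $|\lambda-p/k|\ge e^{-Lk}$ for all positive integers $p,k$.*

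Thus odds $2$ give a constant radius, whereas odds $\sqrt2$ give radius of order $(\log K)^{-1/2}$.

### 6.3 Certificates of Policy Suboptimality

Consider policies on the $K$ candidates, with a uniform reference policy and regularization $\beta>0$. Under reward $u$, the optimal policy is $\pi_u=\operatorname{softmax}(u/\beta)$. The regularized suboptimality of $\pi$ at that context is $\beta\,\mathrm{KL}(\pi\|\pi_u)$. A *certificate* is a data-dependent pair $(\widehat\pi,\widehat\Gamma)$ such that, at every instance,
$$\mathbb P\big\{\beta\,\mathrm{KL}(\widehat\pi(D)\,\|\,\pi_{u^\star(D)})\le\widehat\Gamma(D)\big\}\ge1-\alpha.$$

**Corollary 3 (Optimal certificates).** *Fix $B$ and $\beta$. Every certificate has $\widehat\Gamma\gtrsim1/\log K$ with probability at least $1-2\alpha-o(1)$. For spread-out rewards under Assumption 2, the set (3) yields a certificate with $\widehat\Gamma\lesssim1/\log K$ with probability $1-o(1)$.*

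This limits what can be certified. A policy's actual suboptimality may be smaller.

## 7 Conclusion

Long rankings can make distribution-free reward sets shrink, but at best logarithmically, and only when the exponentiated rewards have no small common denominator. A change of score lets LatentCP attain the optimal rate. Our constants are not optimized, so the rates describe large $K$. When $B$ grows, a gap of a factor up to $B$ remains if the arithmetic term dominates or if $n$ is superpolynomial in $K$.

## A The Likelihood Score

**Proof of Proposition 1.** Let $S$ contain the $\lfloor K/2\rfloor$ candidates with the largest pilot rewards. Let $u^s$ be the centered version of $u^\star+s\mathbf 1_S$. Generate rankings for all $s\in[0,1]$ from the same exponentials.

As $s$ increases, the ranking changes by adjacent swaps that move some $i\in S$ ahead of some $k\notin S$. Such a swap changes one denominator of $P_x(y)$, replacing $e^{x_i}$ by $e^{x_k}\le e^{x_i}$. It leaves the product of the numerators unchanged. The score therefore does not increase, and $P_{u^1}(\widehat C)\ge P_{u^\star}(\widehat C)$.

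Hence the set contains $u^1\in\Theta_{A+1}$ whenever it contains $u^\star$. At least $4/9$ of the ordered pairs cross $S$, so $d(u^1,u^\star)\ge\frac23\sigma'(2A+1)$. ∎

## B Radius Upper Bound

### B.1 Auxiliary Results

Lemma 1 shows that one ranking reveals its profile. Lemma 2 turns a zero-free disc into a variance bound. Lemma 3, the main step, shows that the profile controls the rewards.

**Lemma 1 (Profile concentration).** *For all large $K$ and all $u,v,x\in\mathbb R^K$,*
$$P_u\{\|G_y-G_u\|_x>K^{-1/3}\}\le1/K,\qquad\|G_u-G_v\|_x\le\|u-v\|_1/K.$$

**Lemma 2 (Zero-free discs bound the variance).** *Let $B\ge1$, and let $W\in[1/b,b]$ be a random variable. If $\mathbb Ee^{zW}\ne0$ for all complex $|z|<r_1$, then $\operatorname{Var}W\le1280\,B\,\mathbb EW/r_1$.*

Let $\omega\in(0,1)$ be the infimum over $|z|\le1$ of the harmonic measure of $[0,1]$ in $\{|z|<2\}\setminus[0,1]$. This is an absolute constant.

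**Lemma 3 (Profile rigidity).** *Let $x\in\Theta_A$, $u\in\Theta_B$, and $\delta\in(0,1)$. If $\|G_u-G_x\|_x\le\delta$, then, with $\eta=\delta^{\omega/32}$,*
$$d(u,x)^2\le CBe^B\left(\frac1{\log(1/\delta)}+\frac1{q_\eta(x)}\right).$$

### B.2 Proof of Theorem 1

We may assume that $K$ is large. Call a context *good* if $\|x-u^\star\|_1/K\le K^{-\kappa}$. By Markov's inequality, this fails with probability at most $K^{-\kappa}$.

By Lemma 1, each calibration score exceeds $2K^{-\kappa}$ with probability at most $2K^{-\kappa}$. Since $\lfloor(n+1)\alpha/2\rfloor\ge n\alpha/4$, Markov's inequality applied to the number of such scores gives
$$\mathbb P\{\widehat s_{\rm cal}>2K^{-\kappa}\}\le8K^{-\kappa}/\alpha.$$

Suppose that $\widehat s_{\rm cal}\le2K^{-\kappa}$ and that the test context is good. If $P_u(\widehat C)\ge1/2$, then Lemma 1 provides some $y\in\widehat C$ with $\|G_y-G_u\|_x\le K^{-1/3}$. Thus Lemma 3 applies to every $u\in\widehat U$ with $\delta=3K^{-\kappa}$.

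Finally, (1) gives $d(x,u^\star)^2\le4K^{-\kappa}$. With $c=\kappa\omega/64$, we also have
$$q_\eta(x)\ge q_{\eta+aK^{-\kappa}}(u^\star)\ge q_{K^{-c}}(u^\star).$$
The triangle inequality and $d\le1$ complete the proof. ∎

### B.3 Proofs of Auxiliary Results

**Proof of Lemma 1.** The functions $G_u(I,p)$ and $G_u(I^c,p)$ are nondecreasing in $p$ and sum to $p$. Each is therefore $1$-Lipschitz in $p$.

For $p=k/K$, let $S_p=\{i:T_i>t_u(p)\}$. Then $|S_p\cap I|/K$ has mean $G_u(I,p)$. There are at most $K^3$ pairs $(I,k)$ with $I\in\mathcal I_x$ nonempty. By Hoeffding's inequality, all these variables are within $K^{-1/3}/3$ of their means, except with probability $2K^3\exp(-2K^{1/3}/9)\le1/K$.

The set $S_p$ and the set of the last $k$ candidates are nested. Taking $I=[K]$ shows that they differ by at most $K^{2/3}/3$ elements. Hence $|G_y-G_u|\le2K^{-1/3}/3$ on the grid. Moving off the grid adds at most $1/K$.

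For the second claim, note that $s\mapsto\exp(-te^s)$ is $(1/e)$-Lipschitz. Thus $|F_u-F_v|\le\xi:=\|u-v\|_1/(eK)$ everywhere. With $p'=F_v([K],t_u(p))$, we get $|p-p'|\le\xi$ and $|G_u(I,p)-G_v(I,p')|\le\xi$. The total error is at most $2\xi$. ∎

**Proof of Lemma 2.** Write $m=\mathbb EW\ge1/b$ and $\psi(z)=\log\mathbb Ee^{zW}$, with $\psi(0)=0$. On $|z|<r_1$, we have $\operatorname{Re}\psi\le br_1$. Carathéodory's inequality bounds the $k$-th Taylor coefficient of $\psi$ by $2br_1^{1-k}$. Hence $|\psi'|\le8b$ on $|z|\le r_1/2$.

Put $r=r_1/(16B)$, and fix $s_0+\mathrm it_0$ of modulus $r$ with $t_0>0$. On the rectangle $|s-s_0|\le r_1/4$, $0\le t\le t_0$, consider the harmonic function
$$\Phi(s,t)=\operatorname{Re}\big[\psi(s+\mathrm i(t_0-t))-\psi(s+\mathrm i(t_0+t))\big]+16bt_0\sin\frac{\pi t}{2t_0}\cdot\frac{\cosh(\pi(s-s_0)/(2t_0))}{\cosh(\pi r_1/(8t_0))}.$$
All arguments of $\psi$ have modulus below $r_1/2$. On the boundary:

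- At $t=0$, we have $\Phi=0$.
- At $t=t_0$, we have $\Phi\ge0$, because $|\mathbb Ee^{zW}|\le\mathbb Ee^{(\operatorname{Re}z)W}$.
- On the vertical sides, the first term is at least $-16bt$ and the second is at least $16bt$.

The minimum principle gives $\Phi\ge0$, so $\partial_t\Phi(s_0,0)\ge0$. This yields
$$\operatorname{Im}\psi'(s_0+\mathrm it_0)\ge-\frac{4\pi b}{\cosh(2\pi B)}\ge-8\pi m.$$

Write $\psi'(z)=\sum_{k\ge0}a_kz^k$. The coefficients are real, with $a_0=m$ and $a_1=\operatorname{Var}W$. The function $f(\phi)=\operatorname{Im}\psi'(re^{\mathrm i\phi})=\sum_ka_kr^k\sin k\phi$ satisfies $|f|\le f+16\pi m$ on $[0,\pi]$. Since $|\sin k\phi|\le k\sin\phi$ there, for $k\ge1$ we have
$$|a_k|r^k\le\frac{2k}\pi\int_0^\pi(f+16\pi m)\sin\phi\,d\phi=k(a_1r+64m).$$
On the real axis, $\psi'$ is a tilted mean of $W$ and is therefore positive. Using $\sum_{k\ge2}k8^{-k}<1/16$, we obtain
$$0\le\psi'(-r/8)\le m-\frac{a_1r}8+\frac{a_1r+64m}{16}.$$
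Thus $a_1\le80m/r$. ∎

**Proof of Lemma 3.** Put $v_i=e^{x_i}$, $w_i=e^{u_i}$, $\ell=\log(1/\delta)$, and $\epsilon=\delta^{1/4}$, so that $\eta=\epsilon^{\omega/8}$. For a small constant $c_0\le1$, define
$$N=c_0\ell,\qquad R=N/b,\qquad r_0=\min\{R,\ q_\eta(x)/(3ab)\}.$$
It suffices to prove $d(u,x)^2\le CB/r_0$.

Finitely many factors $e^{CN}$ appear below, with $C$ independent of $c_0$. We choose $c_0$ so that each is at most $\epsilon^{-\omega/8}$. Since $d\le1$, we may also assume that $r_0$ exceeds a large constant. Then $1\le b,R\le N\le\ell$, and $\epsilon$ is as small as needed.

*Step 1: Grouping.* Partition $[1/a,a]$ into at most $C/\epsilon$ intervals of length at most $\epsilon$. Let $I_j\in\mathcal I_x$ contain the candidates whose $v_i$ lies in the $j$-th interval. Call $j$ *heavy* if $|I_j|\ge\epsilon^2K$. At most $C\epsilon K$ candidates lie outside heavy groups.

For heavy $j$, choose $\nu_j\in\{v_i:i\in I_j\}$ and define the entire function
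$$L_j(z)=\frac1{|I_j|}\sum_{i\in I_j}e^{-zw_i}.$$
For $t\ge0$, let $\Lambda(t)=t_x(F_u([K],t))$. The hypothesis gives $|F_u(I_j,t)-F_x(I_j,\Lambda(t))|\le\epsilon^4$. The map $v\mapsto e^{-v\Lambda(t)}$ is $a$-Lipschitz on $[1/a,a]$. Therefore
$$|L_j(t)-e^{-\nu_j\Lambda(t)}|\le C\epsilon\qquad(t\ge0).\tag{4}$$

*Step 2: Removing the time change.* For heavy $j$ and $k$, put $\lambda=\nu_j/\nu_k\in[a^{-2},a^2]$ and
$$g=\log L_j-\lambda\log L_k,\qquad V=L_j'L_k-\lambda L_jL_k'.$$
On $[0,R]$, both transforms lie in $[e^{-N},1]$, so (4) gives $|g|\le\epsilon e^{CN}$. Also $|g''|\le(1+\lambda)b^2\le e^{CN}$, because $(\log L_j)''$ is a tilted variance. Taylor's formula with step $\pm\sqrt\epsilon$ gives
$$|g'|\le\sqrt\epsilon\,e^{CN}\quad\text{on }[0,R].\tag{5}$$

The entire function $V$ equals $L_jL_kg'$ on $[0,R]$, so it obeys the same bound there. On $|z|\le2R$, it satisfies $|V|\le e^{CN}$. The maximum principle for $\log|V|$ in $\{|z|<2R\}\setminus[0,R]$ now gives
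$$|V(z)|\le\epsilon^{\omega/2}e^{CN}\qquad(|z|\le R).\tag{6}$$

*Step 3: Counting zeros.* We use Cartan's minimum modulus theorem in the following form (Levin, 1980, Chapter I, Theorem 11). If $f$ is holomorphic on $|z|\le2er_0$ and $f(0)=1$, then
$$\log|f(z)|\ge-7\log\max_{|\zeta|=2er_0}|f(\zeta)|$$
for all $|z|\le r_0$ outside a family of discs whose radii sum to at most $r_0/8$.

Fix a heavy $k$ and take $f=L_k$. Some circle $|z|=r$ with $r\in[r_0/2,r_0]$ avoids the exceptional discs. On this circle, $|L_k|\ge e^{-CN}$.

For any heavy $j$, continue $g$ along the circle from the real point $z=r$, where $|g|<1/4$. As long as $|\operatorname{Re}g|\le1$, we have $|L_j|\ge e^{-1}|L_k|^\lambda\ge e^{-CN}$. On such an arc, (6) gives
$$|g'|=\frac{|V|}{|L_jL_k|}\le\epsilon^{\omega/2}e^{CN}.$$
The circle has length at most $2\pi N$, so $g$ changes by at most $\epsilon^{\omega/4}<1/4$ along the arc. By continuity, $|\operatorname{Re}g|$ never reaches one, and the continuation completes a full turn.

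Let $n_j$ count the zeros of $L_j$ inside the circle, with multiplicity. By the argument principle, $g$ changes by $2\pi\mathrm i(n_j-\lambda n_k)$ in one turn. Hence
$$|n_j-n_k\nu_j/\nu_k|\le\epsilon^{\omega/4}\qquad\text{for every heavy }j.\tag{7}$$

Suppose that $n_k\ge1$. Then (7) forces $n_j\ge1$ for all heavy $j$. Put $q=n_k/\nu_k\ge1/a$. Take $m_i=n_j$ on each heavy group $I_j$, and $m_i=\lceil qv_i\rceil$ elsewhere. Then
$$\frac1K\sum_i|v_i-m_i/q|\le C\epsilon^{\omega/4}<\eta,$$
so $q\ge q_\eta(x)$. On the other hand, Jensen's formula gives $n_k\le\log\max_{|z|=er}|L_k(z)|\le ebr_0$. Thus $q\le eabr_0<q_\eta(x)$, a contradiction.

Since $k$ was arbitrary, no heavy transform vanishes in $|z|<r_0/2$.

*Step 4: Recovering the rewards.* Let $M_j$ be the mean of $w_i$ over a heavy group $I_j$. By Lemma 2, the corresponding variance is at most $CBM_j/r_0$.

Fix a heavy $k$ and put $\mu=M_k/\nu_k$. Evaluating (5) at zero gives $|M_j-\mu\nu_j|\le\epsilon^{1/4}$. Since $u$ is centered, Jensen's inequality gives
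$$1\le\frac1K\sum_iw_i\le a\mu+\epsilon^{1/4}+Cb\epsilon.$$
As $b\epsilon\le\ell e^{-\ell/4}$ is small, it follows that $\mu\ge1/(2a)$. Consequently, on every heavy group,
$$\frac1{|I_j|}\sum_{i\in I_j}\Big(\frac{w_i}{\mu v_i}-1\Big)^2\le\frac{3a^2}{\mu^2}\Big(\frac{CBM_j}{r_0}+\epsilon^{1/2}+\mu^2\epsilon^2\Big)\le C\Big(\frac B{r_0}+\epsilon^{1/2}\Big).$$

Apply (1) to $u$ and $x+(\log\mu)\mathbf 1$. Use $\min\{1,z^2\}\le4(e^z-1)^2$ on heavy groups and the bound $1$ elsewhere. This gives $d(u,x)^2\le C(B/r_0+\epsilon^{1/2})$. Finally, $\epsilon^{1/2}=e^{-\ell/8}\le8/r_0$. ∎

## C Lower Bound

For a positive vector $w$, write $P^w=P_{\log w}$, and let $\bar u(w)$ be the centered version of $\log w$. Put $M=e^{B-A}\ge e^2$. If $\theta\in\Theta_A$ and $w=e^\theta$, then
$$\max_i\frac{W_i}{w_i}\le M\min_i\frac{W_i}{w_i}\quad\Longrightarrow\quad\bar u(W)\in\Theta_B.\tag{8}$$
We may assume throughout that $K$ is large in terms of $A$.

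### C.1 Auxiliary Results

**Lemma 4 (Valid sets cover mixtures).** *Let $\rho$ be nonatomic. Draw $Z\in\Theta_B$ from a Borel kernel given $D$, and suppose that $\operatorname{TV}(\mathbb E[P_Z\mid D],P_{u^\star(D)})\le\tau$ for all $D$. If $(D,Z)$ is independent of the labeled data, every valid procedure satisfies*
$$\mathbb P\{Z\in\widehat U(D)\}\ge1-\alpha-n\tau.$$

*Proof.* Draw $J$ independent copies $(D^j,Z^j)$. Their contexts are almost surely distinct. They therefore define an instance with the uniform law on these contexts and rewards $D^j\mapsto Z^j$. Apply validity to this instance and average over the copies.

The $n+1$ sampled indices are distinct except with probability at most $(n+1)^2/J$. When they are distinct, the sampled pairs are independent copies of $(D,Z)$. Letting $J\to\infty$ gives coverage at least $1-\alpha$ when the labels have conditional law $\mathbb E[P_Z\mid D]$. Changing the $n$ label laws to $P_{u^\star(D)}$ costs at most $n\tau$. ∎

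**Lemma 5 (Time change).** *Let $w$ be positive, $h>0$, and $W_i=w_i+hN_i$. Suppose that the $N_i$ are independent counts with $\mathbb Ez^{N_i}=\varphi(z)^{w_i}$ for one function $\varphi$. Then $\mathbb EP^W=P^w$.*

*Proof.* Put $\Lambda(t)=t-\log\varphi(e^{-ht})$, an increasing bijection of $[0,\infty)$. The independent times $T_i=E_i/W_i$ satisfy $\mathbb P\{T_i>t\}=e^{-w_i\Lambda(t)}$. Hence the $\Lambda(T_i)$ are independent exponentials with rates $w_i$. They have the same order as the $T_i$. ∎

We apply Lemma 5 to three count laws:

- **Poisson**, with mean $w_i/h$.
- **Negative binomial**, with $\mathbb Ez^{N_i}=(2-z)^{-w_i/h}$.
- **Binomial**, with $qw_i$ trials and success probability $\min\{1/2,1/(hq)\}$. Here every $qw_i$ must be an integer, and we require $hq\ge c$.

**Lemma 6 (Displacement).** *In each of these cases, if $h\le1$ and all $w_i\in[1/(2a),2a]$, then $d(\log W,\log w)^2\ge ch$ with probability at least $1-C/K$.*

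*Proof.* Each $N_i$ has variance of order $1/h$ and fourth cumulant $O(1/h)$. Thus the variables $Y_i=W_i/w_i\ge1$ have variances of order $h$ and fourth central moments $O(h^2)$. They also have a common mean, which is at most $2$.

We have $d(\log W,\log w)^2=K^{-2}\sum_{i,k}X_{ik}$, where
$$X_{ik}=\left(\frac{w_iw_k(Y_i-Y_k)}{(w_i+w_k)(W_i+W_k)}\right)^2,\qquad c\,\frac{(Y_i-Y_k)^2}{(Y_i+Y_k)^2}\le X_{ik}\le(Y_i-Y_k)^2.$$
For $i\ne k$, the moment bounds and Hölder's inequality give $\mathbb E|Y_i-Y_k|\ge c\sqrt h$. By Cauchy–Schwarz,
$$\mathbb EX_{ik}\ge c\,\frac{(\mathbb E|Y_i-Y_k|)^2}{\mathbb E(Y_i+Y_k)^2}\ge ch.$$
Also $\mathbb EX_{ik}^2\le Ch^2$, and terms with disjoint indices are independent. The average therefore has variance at most $Ch^2/K$. Chebyshev's inequality finishes the proof. ∎

The binomial construction needs weights on a lattice. The next lemma removes a small rounding error exactly, which keeps the bound independent of $n$.

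**Lemma 7 (Exact correction).** *Let $\theta\in\Theta_A$, $w=e^\theta$, and $\|w'-w\|_1\le K^{-2}$. With $\xi=CK^{-1/2}$, there is a probability measure $\nu$ on $\Theta_B$ such that*
$$P^w=(1-\xi)P^{w'}+\xi\int P_u\,\nu(du).$$

*Proof.* Let $H(v)=\sum_y\gamma_yP^v(y)$, with real coefficients, be nonnegative whenever $\bar u(v)\in\Theta_B$. We first show that $H(w')\le(1+\xi)H(w)$.

Apply Lemma 5 at $v$ with Poisson counts of means $sv_i$, and differentiate at $s=0$. Since $H$ is bounded, this gives $\sum_iv_i[H(v+he_i)-H(v)]=0$ for all $h>0$. Differentiating twice at $h=0$ yields $\sum_iv_i\partial_i^2H=0$. By direct calculation,
$$f(z)=H(z_1^2,\dots,z_K^2)\prod_iz_i^{-1/2}\qquad\text{satisfies}\qquad\Delta f=\frac34\Big(\sum_iz_i^{-2}\Big)f.$$

Let $\zeta=\sqrt w$, $\zeta'=\sqrt{w'}$, and $r=K^{-1/2}$. Then $\varrho:=\|\zeta-\zeta'\|_1\le CK^{-2}$. On the Euclidean ball $\mathbb B(\zeta,2r)$, (8) gives $f\ge0$, and hence $0\le\Delta f\le CKf$.

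The mean $S(t)$ of $f$ over the sphere of radius $t\le2r$ about $\zeta$ is therefore nondecreasing. By the divergence theorem,
$$S'(t)=\frac tK\operatorname*{avg}_{\mathbb B(\zeta,t)}\Delta f\le CtS(t).$$
Thus $S(t)\le e^{Ct^2}f(\zeta)$. Subharmonicity and nonnegativity now give
$$f(\zeta')\le\operatorname*{avg}_{\mathbb B(\zeta',r)}f\le(1+\varrho/r)^K\operatorname*{avg}_{\mathbb B(\zeta,r+\varrho)}f\le(1+CK^{-1/2})f(\zeta).$$
Since $\prod_i(\zeta_i'/\zeta_i)^{1/2}\le1+CK^{-2}$, the claim about $H$ follows.

Every linear functional that is nonnegative on $\{P_u:u\in\Theta_B\}$ is therefore nonnegative at $P^w-(1-\xi)P^{w'}$. This compact set of probability vectors generates a closed convex cone. By separation, the cone contains $P^w-(1-\xi)P^{w'}$. That vector has total mass $\xi$, which gives $\nu$. ∎

### C.2 Proof of Theorem 2

Fix $D$, and write $\theta=u^\star(D)$ and $w=e^\theta$. We give three constructions of $Z\in\Theta_B$, each with its own value of $h$. Each will satisfy
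$$\operatorname{TV}(\mathbb EP_Z,P_\theta)\le\frac1{nK},\qquad\mathbb P\{d(Z,\theta)^2\ge ch\}\ge1-CK^{-1/2}.\tag{9}$$
Let $c_1\le1/(4a)$ be a sufficiently small constant.

*Step 1: Poisson increments.* Take $h=c_1\min\{1,Bb/\log(nK)\}$ and Poisson counts. Since $M-1>6$, the Chernoff bound gives
$$\mathbb P\{W_i>Mw_i\}\le\exp(-cM\log M/h)\le\exp(-cBb/h)\le(nK)^{-2}.$$
Set $Z=\bar u(W)$ if all $W_i\le Mw_i$, and $Z=\theta$ otherwise. Then $Z\in\Theta_B$ by (8). Lemmas 5 and 6 and a union bound give (9).

*Step 2: Stopped birth processes.* Take $h=c_1\min\{1,b/\log K\}$. Let the processes $W_i(s)$ be independent, start at $w_i$, and jump by $h$ at rate $W_i(s)/h$. The number of jumps by time $s$ has generating function
$$\big(e^s-(e^s-1)z\big)^{-w_i/h}.$$
By Lemma 5 and the Markov property, $P^{W(s)}(y)$ is a bounded martingale for every ranking $y$.

Stop at time $\log2$, or earlier if some $W_i(s)$ exceeds $(M-1)w_i$. Let $Z$ be $\bar u$ of the stopped vector. Since $h\le w_i$, all stopped weights lie in $[w_i,Mw_i]$, so $Z\in\Theta_B$. Optional stopping gives $\mathbb EP_Z=P_\theta$ exactly.

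At time $\log2$, the unstopped counts have the negative binomial law of Lemma 6, and $\mathbb E(3/2)^{N_i}=2^{w_i/h}$. The paths are increasing, so the probability of stopping early is at most
$$\sum_i\big[2\,(2/3)^{M-2}\big]^{w_i/h}\le Ke^{-cb/h}\le1/K.$$
Lemma 6 gives (9).

*Step 3: Binomial increments.* Let $q_*=q_{K^{-3}}(\theta)$. We need this construction only when $q_*\le\log K$, since otherwise $b/q_*\le b/\log K$.

Choose a rational $q\le2q_*$ and positive integers $m_i$ such that $w'=m/q$ satisfies $\|w-w'\|_1<K^{-2}$. Take $h=c_1\min\{1,b/q\}$. Then $c\le hq\le M/4$ and $h\ge c/\log K$.

Form $W_i=w_i'+hN_i$ with the binomial counts for $w'$. Since $1\le W_i/w_i'\le1+hq\le M/2$ and $w_i'/w_i=1+O(K^{-2})$, (8) gives $\bar u(W)\in\Theta_B$. Lemma 5 gives $\mathbb EP^W=P^{w'}$.

With $\xi$ and $\nu$ from Lemma 7, let $Z=\bar u(W)$ with probability $1-\xi$, and draw $Z$ from $\nu$ otherwise. Then $\mathbb EP_Z=P_\theta$ exactly. By (1), $d(\log w',\theta)^2\le CK^{-3}$, which is negligible compared with $h$. Lemma 6 gives (9).

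*Step 4: Combining the constructions.* At each context, use the available construction with the largest $h$. This value is at least a constant times the minimum displayed in Theorem 2.

The resulting kernel can be chosen Borel. Take the first admissible pair $(q,m)$ in a fixed enumeration. Select $\nu$ by a Borel right inverse of $\nu\mapsto\int P_u\,\nu(du)$, which exists because this map is continuous on a compact metric space.

Lemma 4 gives $\mathbb P\{Z\in\widehat U(D)\}\ge1-\alpha-1/K$. A union bound with (9) proves the theorem. ∎

## D Proofs for the Instantiations

Theorem 1 with $x=u^\star$ bounds $r_K$ from above. Since $\alpha<1/2$, Theorem 2 bounds it from below for large $K$.

**Proof of Corollary 1.** Let $\theta$ satisfy the spread condition, and put $\eta=K^{-c}$. Suppose that some $q\le\log K$ is admissible in the definition of $q_\eta(\theta)$. Then at least half of the weights $e^{\theta_i}$ lie within $2\eta$ of one of at most $(a+2)\log K$ multiples of $1/q$.

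The rewards belonging to one multiple lie in an interval of length $4a\eta\le(\log K)^{-3}$. Hence $K/2\le(a+2)K/\log K$, which is false for large $K$. Thus $q_\eta(\theta)\ge\log K$, and both rates follow from Theorems 1 and 2. The stated threshold is equivalent to $Be^B=o(\log K)$. ∎

**Proof of Corollary 2.** Let $Q(\eta)$ be the least $k$ such that $|\lambda-p/k|<\eta$ for some integer $p$. For small $\eta$,
$$c\,Q(C\eta)\le q_\eta(u^\star)\le C\,Q(\eta).$$
For the upper bound, take $q=k\sqrt\lambda$, with integers $p$ and $k$ on the two levels. For the lower bound, any admissible $(q,m)$ has error below $2\eta$ at some candidate on each level. The ratio of these two integers is within $C\eta$ of $\lambda$, and its denominator is at most $Cq$.

As $\eta\to0$, $Q(\eta)$ eventually equals the reduced denominator when $\lambda$ is rational, and tends to infinity otherwise. This proves the first two claims.

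If $|\lambda-p/k|\ge e^{-Lk}$ always holds, then $Q(\eta)\ge\log(1/\eta)/L$, so $r_K^2\asymp1/\log K$. Otherwise, for arbitrarily large $L$, choose $p/k$ with $|\lambda-p/k|<e^{-Lk}$. Let $K$ be an even integer nearest to $e^{Lk/4}$. Then $q_{K^{-3}}(u^\star)\le Ck$, and Theorem 2 gives $r_K^2\log K\ge cL$. ∎

**Proof of Corollary 3.** Constants may now depend on all the fixed parameters. For $u\in\Theta_B$, every coordinate of $\pi_u$ has order $1/K$.

Given a certificate, the set $\{u\in\Theta_B:\beta\,\mathrm{KL}(\widehat\pi\|\pi_u)\le\widehat\Gamma\}$ is valid. By Theorem 2, with probability at least $1-2\alpha-o(1)$, it contains both $u^\star$ and some $u$ with $d(u,u^\star)^2\ge c/\log K$. Using $\mathrm{KL}(\pi\|\pi')\ge\|\sqrt\pi-\sqrt{\pi'}\|_2^2$, centering, and (2), we obtain
$$\frac{4\widehat\Gamma}\beta\ge\|\sqrt{\pi_u}-\sqrt{\pi_{u^\star}}\|_2^2\ge\frac cK\|\log\pi_u-\log\pi_{u^\star}\|_2^2\ge\frac cK\|u-u^\star\|_2^2\ge\frac c{\log K}.$$

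Conversely, take $\widehat\pi=\pi_x$ and $\widehat\Gamma=\sup_{u\in\widehat U}\beta\,\mathrm{KL}(\pi_x\|\pi_u)$, with $\widehat U$ from (3). Validity of $\widehat U$ makes this a certificate. The Hessian of $u\mapsto\log\sum_ie^{u_i/\beta}$ has operator norm at most $C/K$ on $\Theta_B$. Hence $\mathrm{KL}(\pi_x\|\pi_u)\le C\|u-x\|_2^2/K$.

Since $x\in\widehat U$, (2) gives $\widehat\Gamma\le C\operatorname{rad}^2$. Theorem 1 and the denominator bound in the proof of Corollary 1 complete the argument. ∎
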